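# Weakly learning the colorings of a problem with many classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schapire's AdaBoost.OC handles a $k$-class problem by splitting the labels into two colors and asking a binary weak learner to beat random guessing on the colors. Its analysis converts an edge on a coloring into an edge in pseudoloss. We ask what the reverse conversion costs. Suppose that pseudoloss $1/2-\theta/2$ can always be achieved with one binary test per label. How many tests must a decision rule combine to have an edge on a coloring, whatever the example weights? For small $\theta$ and an even split with at least $\theta^{-3}$ labels of each color, we prove that the worst-case answer is $\Theta((\log k)/\theta)$, and that the best edge guaranteed by rules of any length is $k^{-\Theta(1/\theta)}$. When $\theta\to0$ and $k$ is superpolynomial in $1/\theta$, we also find the leading constants: the length is asymptotically $(\ln k)/(2\theta)$ for an even split, and $(\ln k)/\sqrt{8\theta}$ for one label against the rest. As a consequence, AdaBoost.OC with short rules and a deterministic MAX-CUT solver can stall forever on data that random colorings handle with single tests.

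## 1 INTRODUCTION

A boosting algorithm combines rough prediction rules into an accurate one. Its guarantee rests on an assumption about those rules, and with more than two classes there are several assumptions to choose from. Freund and Schapire's AdaBoost.M2 [7] asks for "soft" hypotheses, which name a set of plausible labels and have pseudoloss below $1/2$. This amounts to asking that some vote of soft hypotheses classify the data with a positive margin. Mukherjee and Schapire [14] give a general theory of such conditions.

Schapire's AdaBoost.OC [18] borrows the output codes of Dietterich and Bakiri [5] and makes a different request. On each round it *colors* the labels with two colors, and the weak learner must predict the color with error below $1/2$. Schapire shows that a binary hypothesis which does so gives a soft hypothesis with a comparable edge in pseudoloss, provided that the coloring separates enough of the labels currently being confused. He proposes choosing the coloring at random or by solving a MAX-CUT problem. The variant of Guruswami and Sahai [8] makes the same request of the weak learner.

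This paper asks whether Schapire's reduction can be reversed. If simple tests suffice for the $k$-class problem, how complicated must a rule be to keep an edge after the classes have been merged into two?

There is evidence that merging has a price. Li [11] observed that codes with good error-correcting properties can give the base learner problems that are too hard. Daniely, Sabato and Shalev-Shwartz [4] proved that a binary hypothesis space fails on random colorings when its VC-dimension is much smaller than $k$. Their counting argument does not apply once there are as many independent tests as classes, which is the situation studied here.

The closest results concern the coloring that sets one label against the rest. A single class is an intersection of halfspaces, and Klivans and Servedio [9] showed that an intersection of $k$ halfspaces with margin $\theta$ is the sign of a polynomial of degree $O((\log k)/\sqrt\theta)$. Their constructions were carried over to multiclass learning by Beygelzimer et al. [2] and by Fakcharoenphol and Prompak [6]. Sherstov [20] proved a lower bound of $\Omega(\log(1/\theta))$ for two halfspaces, and Patel and Vempala [17] give recent bounds on learning such intersections. An even split, however, produces a *union* of many intersections on each side.

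We show that when there are many classes, this union is harder than any single intersection. For small $\theta$, an even split with at least $\theta^{-3}$ labels of each color requires rules of length $\Theta((\log k)/\theta)$ in the worst case. The dependence on $1/\theta$ is thus the square of that for one label against the rest. When $\theta\to0$ and $k$ is superpolynomial in $1/\theta$, we determine both lengths up to a factor $1+o(1)$.

The lower bound follows the pattern of Beigel's argument for the ODD-MAX-BIT function [1], which forces a polynomial to grow by repeatedly reversing its sign. There, growth implies large coefficients. Here, the same variables are reused on a sequence of nested cubes, and growth implies large degree whatever the coefficients. The matching upper bound comes from Hermite polynomials.

We first prove the bounds on rule length. We then extend the lower bound to long rules, decision trees and arbitrary fixed hypothesis spaces, and finally return to the question of how AdaBoost.OC should choose its colorings.

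## 2 THE LENGTH OF THE RULES

An instance $x\in\{0,1\}^N$ lists the outcomes of $N$ binary tests. A *literal* is one of the functions $x_j$ or $1-x_j$, and a *conjunction* is a product of literals. A training set is a sequence $(x_1,y_1),\ldots,(x_m,y_m)$, repetitions allowed, with labels in a set $Y$ of size $k\ge2$. It has *margin* $\theta\in(0,1)$ if each label $\ell$ has a *score* $f_\ell$, a convex combination of literals, such that

$$f_{y_i}(x_i)\ge f_\ell(x_i)+\theta\qquad\text{for all } i \text{ and all } \ell\ne y_i .$$

A *coloring* is a map $\mu:Y\to\{-1,+1\}$. We write $s$ for the number of labels that have the rarer color. The *edge* of a hypothesis $h$ under a distribution $D$ on the examples is $\frac12\mathbf E_D[\mu(y)h(x)]$. For $\pm1$-valued $h$, this is $1/2$ minus its error on the colors.

A *rule of length $r$* makes one $\pm1$ prediction when a conjunction of at most $r$ literals holds, and another, possibly the same, when it fails. These are hypotheses of the form produced by FindDecRule in [18].

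For $1\le s\le k/2$, let $r(s,k,\theta)$ be the least $r$ with the following property: for every $N$, every training set with margin $\theta$, every coloring whose rarer color has $s$ labels, and every $D$, some rule of length $r$ has positive edge.

We use two classical facts about a real polynomial $g$ of degree at most $d$; see [3].

- *Markov's inequality.* If $|g|\le M$ on an interval of length $u$, then $|g'|\le 2d^2M/u$ on that interval.
- *Chebyshev's growth bound.* If $|g|\le M$ on $[-1,1]$, then $|g(\cosh\beta)|\le M\cosh(d\beta)$ for all $\beta\ge0$. The Chebyshev polynomial $\mathsf T_d$ attains this bound with $M=1$.

### 2.1 REVIEW OF ADABOOST.OC

AdaBoost.OC keeps a distribution $\tilde D_t$, initially uniform, on the pairs $(i,\ell)$ with $\ell\neq y_i$. On round $t$ it chooses a coloring $\mu_t$. A pair is *cut* if $\mu_t(y_i)\ne\mu_t(\ell)$, and $U_t$ is the total weight of the cut pairs. The weak learner receives the distribution $D_t$ that weights each example in proportion to the weight of its cut pairs. It returns $h_t$, with edge $\gamma_t$.

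The coefficient $\alpha_t$ is defined by $\tanh\alpha_t=2\gamma_tU_t$. The weight of each cut pair $(i,\ell)$ is multiplied by $\exp(-\alpha_t\mu_t(y_i)h_t(x_i))$, and all weights are then renormalized. The final hypothesis selects the label maximizing $\sum_t\alpha_th_t(x)\mu_t(\ell)$, with ties counted as errors. By [18, Theorem 1], its training error after $T$ rounds is at most

$$(k-1)\exp\Big(-2\sum_{t=1}^T(\gamma_tU_t)^2\Big).\tag{1}$$

Our margin condition is the assumption behind AdaBoost.M2. The pseudoloss of a soft hypothesis $\tilde h$ is

$$\tfrac12-\tfrac12\,\mathbf E_{(i,\ell)\sim\tilde D}\Big[[\![y_i\in\tilde h(x_i)]\!]-[\![\ell\in\tilde h(x_i)]\!]\Big],$$

where $[\![\cdot]\!]$ is the indicator of a statement. Consider the soft hypotheses that decide the plausibility of each label by a literal of its own. By the minimax theorem, these achieve pseudoloss at most $1/2-\theta/2$ for every $\tilde D$ if and only if the training set has margin $\theta$. If some other family of soft hypotheses achieves this pseudoloss, we again get margin $\theta$ by taking the statements "$\ell\in\tilde h(x)$" as the tests.

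### 2.2 FROM PSEUDOLOSS TO COLORINGS

Rules can be extracted from polynomials in the scores $f=(f_\ell)_{\ell\in Y}$. Suppose that $P$ has degree at most $r$, that its coefficients have absolute sum at most $W$, and that $\mu(y_i)P(f(x_i))\ge\rho>0$ for all $i$. Each monomial in the scores is a convex combination of conjunctions of at most $r$ literals. So, for every $D$, one such conjunction $c$ has $|\mathbf E_D[\mu(y)c(x)]|\ge\rho/W$. Since $c$ is the average of the rules $1$ and $2c-1$, and rules may be negated, some rule of length $r$ has edge at least

$$\rho/(2W).\tag{2}$$

The simplest choice is $P(z)=\sum_\ell\mu(\ell)z_\ell^r$. On an example $(x,y)$, every incorrect score is at most $(1-\theta)f_y(x)$. The correct label therefore determines the sign as soon as $(k-1)(1-\theta)^r<1$, and

$$r(s,k,\theta)\le\lceil(\ln k)/\theta\rceil.\tag{3}$$

For large $k$ this is wasteful by a factor of two, because a polynomial of degree $r$ can keep up with $e^{2ru}$ across the unit interval. The proof uses Sonin's monotonicity argument [21].

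**Lemma 1** *For every $r\geq1$ there is a polynomial $p$ of degree at most $r$ such that*

$$\frac{e^{2ru}}{2r+1}\le p(u)\le e^{2ru}\qquad(0\le u\le1).$$

*Its coefficients have absolute sum at most $60^r$.*

**Proof.** Let $H$ be the Hermite polynomial of degree $r$, which is even or odd and satisfies $H''(v)=2vH'(v)-2rH(v)$. Put $\nu=2r+1$ and $\psi(v)=H(v)e^{-v^2/2}$, so that $\psi''=-(\nu-v^2)\psi$. Define

$$E(v)=\psi'^2+(\nu-v^2)\psi^2=e^{-v^2}\big(H'^2-2vHH'+\nu H^2\big).$$

The last factor is an even polynomial of degree at most $2r$. It therefore equals $Q(v^2)$ with $\deg Q\le r$. Also $E(0)>0$, since $\psi$ is a nonzero solution of its differential equation. For $0\le v<\sqrt\nu$,

$$E'=-2v\psi^2\le0,\qquad\Big(\frac{E}{\nu-v^2}\Big)'=\frac{2v\psi'^2}{(\nu-v^2)^2}\ge0 .$$

Hence $1-v^2/\nu\le E(v)/E(0)\le1$. Taking $v^2=2ru$ shows that $p(u)=Q(2ru)/E(0)$ satisfies the two inequalities.

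To bound the coefficients, interpolate $p$ at $0,1/r,\ldots,1$. The $j$th Lagrange polynomial is $\prod_{i\ne j}(ru-i)/(j-i)$, whose coefficients have absolute sum at most $\binom{2r}{r}\binom rj$. The total for $p$ is thus at most $8^re^{2r}\le60^r$. ∎

Let $\Lambda=\ln(k/\theta)$, and set

$$r=\Big\lceil\frac{\Lambda+\ln\Lambda+3}{2\theta}\Big\rceil.\tag{4}$$

Since $\Lambda\ge\ln2$, we have $2r+1\le(\Lambda+\ln\Lambda+6)/\theta\le10\Lambda/\theta$. Consequently $e^{2r\theta}\ge e^3\Lambda k/\theta\ge2(2r+1)k$. Now take $P(z)=\sum_\ell\mu(\ell)p(z_\ell)$. On each example $(x,y)$,

$$\mu(y)P(f(x))\ge e^{2rf_y(x)}\Big(\frac1{2r+1}-ke^{-2r\theta}\Big)\ge ke^{2r(f_y(x)-\theta)}\ge k .$$

Applying (2) with $\rho=k$ and $W=60^rk$ proves the following.

**Theorem 1** *Let $r$ be given by (4). For every training set with margin $\theta$, every coloring and every distribution on the examples, some rule of length $r$ has edge at least $60^{-r}/2$. For $k\ge1/\theta$, this edge is $k^{-O(1/\theta)}$.*

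When $s=1$, the Chebyshev construction of Klivans and Servedio [9] does better. We repeat it in order to record the constant. Let label $1$ be the only label with color $+1$, and take

$$P(z)=2k-\sum_{\ell\ne1}\left[1+\mathsf T_r\Big(\frac{2(z_\ell-z_1)+1+\theta}{1-\theta}\Big)\right].$$

On $[0,1]^k$, every argument of $\mathsf T_r$ is at least $-1$, so every summand is nonnegative. If the correct label is $1$, all the arguments lie in $[-1,1]$, and $P\ge2$. Otherwise one argument is at least $(1+3\theta)/(1-\theta)$. Writing this number as $\cosh\beta$, we get $P<2k-e^{r\beta}/2$. Therefore

$$r(1,k,\theta)\le\left\lceil\frac{\ln(4k)}{\operatorname{arccosh}\frac{1+3\theta}{1-\theta}}\right\rceil.\tag{5}$$

### 2.3 A HARD TRAINING SET

For the lower bounds, we give each label a block of $n$ tests and let its score be the fraction of ones in that block. The score vector is then a point of the grid $\{0,1/n,\ldots,1\}^k$.

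Call a point $z$ *$\theta$-decided*, with *winner* $y(z)$, if $z_{y(z)}\ge z_\ell+\theta$ for all other $\ell$. Let $Z$ be a nonempty set of $\theta$-decided grid points that is invariant under permutations of the labels. The instances with score vectors in $Z$, labeled by their winners, form a training set $S(Z)$ with margin $\theta$. We say that a polynomial $P$ *represents* $\mu$ on $Z$ if $\mu(y(z))P(z)>0$ throughout $Z$.

The next lemma combines the symmetrization of Minsky and Papert [13] with linear programming duality.

**Lemma 2** *Suppose that no polynomial of degree at most $d$ represents $\mu$ on $Z$. Then there is a distribution $D$ on $S(Z)$ under which every function of at most $d$ tests has edge zero. Moreover, $D$ has rational weights and is uniform given the score vector. Under $D$, the two colors are equally likely, and so are any two labels of the same color.*

**Proof.** For $z\in Z$, form the vector of all monomials in $z$ of degree at most $d$, multiplied by $\mu(y(z))$. No linear functional is positive on all these vectors, so their convex hull contains the origin. Thus some distribution $\pi$ on $Z$ satisfies $\mathbf E_\pi[\mu(y(z))P(z)]=0$ whenever $\deg P\le d$. These linear equations have rational coefficients, so we may take $\pi$ rational. We may also average $\pi$ over the permutations of labels that preserve colors. The case $P=1$ shows that the colors are equally likely.

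To define $D$, draw $z$ from $\pi$ and then draw $x$ uniformly among the instances with score vector $z$. Given $z$, a product of distinct tests, $j_\ell$ of them from block $\ell$, has expectation

$$\prod_\ell\ \prod_{j=0}^{j_\ell-1}\frac{nz_\ell-j}{n-j}.$$

This is a polynomial in $z$ of degree $\sum_\ell j_\ell$. Every function of at most $d$ tests is a linear combination of such products with $\sum_\ell j_\ell\le d$, so its edge is zero. ∎

### 2.4 FORCING A POLYNOMIAL TO GROW

Fix integers $J\ge3$ and $d\ge1$, and set $n=2kd^2J$. Let $Z_J$ consist of all $(1/J)$-decided grid points. For a polynomial $P$, let $M(u)$ be the maximum of $|P|$ when all its variables range over the real interval $[0,u]$.

The basic step says that if many different variables can each reverse the sign of $P$, then $M$ must increase. This use of Markov's inequality goes back to Nisan and Szegedy [16] and Beigel [1].

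**Lemma 3** *Let $P$ have degree at most $d$ and at most $k$ variables. Let $0<u<u'\le1$ be multiples of $1/J$. Suppose that at every grid point $z$ with coordinates in $[0,u]$ and $P(z)\ne0$, there are $b$ coordinates such that raising any one of them to $u'$ reverses the sign of $P$. Then*

$$M(u')\ge\frac{b}{4d^2}\,M(u).$$

**Proof.** We may assume $M(u)>0$. By Markov's inequality, each partial derivative of $P$ has absolute value at most $2d^2JM(u)$ on the cube of side $u$. Rounding a maximizer of $|P|$ to the nearest grid point keeps it in this cube and changes $P$ by at most $kd^2JM(u)/n=M(u)/2$. So some grid point $z$ in the cube has $|P(z)|\ge M(u)/2$.

Raise each of its $b$ special coordinates to $u'$, independently with probability $\tau$, and let $g(\tau)$ be the expected value of $P$. Each monomial involves at most $d$ coordinates, so $g$ is a polynomial of degree at most $d$. Also $|g|\le M(u')$ on $[0,1]$. If $z^{(\ell)}$ is the result of raising coordinate $\ell$ alone, then

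$$g'(0)=\sum_{\ell\text{ special}}\big(P(z^{(\ell)})-P(z)\big).$$

These $b$ terms have the same sign, and each has absolute value at least $M(u)/2$. Markov's inequality now gives $bM(u)/2\le2d^2M(u')$. ∎

We also need a limit on growth, showing that the rate in Lemma 1 is essentially the largest possible. This is a weighted estimate of the kind studied by Mhaskar and Saff [12].

**Lemma 4** *Let $K\ge1$. Suppose that $g$ has degree at most $d$, that $g(1)=1$, and that $|g(u)|\le K^{1-J(1-u)}$ on $[0,1]$. Then*

$$d\ge\frac J2\Big(1-\frac43J^{-2/3}\Big)\ln K .$$

**Proof.** Put $\lambda=J\ln K$. For $\sigma>0$, let $a=2/(1+\cosh\sigma)<1$, and consider the entire function

$$F(\zeta)=\zeta^d\,g\Big(\frac a2+\frac a4\big(\zeta+\zeta^{-1}\big)\Big)\,e^{-\lambda a(1+\zeta)/2}.$$

On the unit circle, the argument of $g$ is $u=a(1+\operatorname{Re}\zeta)/2\in[0,1]$, and $|F(\zeta)|=|g(u)|e^{-\lambda u}\le Ke^{-\lambda}$. At $\zeta=e^{-\sigma}$, the argument of $g$ is $1$, and $a(1+\zeta)/2=1-\tanh(\sigma/2)$. The maximum modulus principle therefore gives

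$$-d\sigma+\lambda\tanh(\sigma/2)\le\ln K .$$

Now use $\tanh(\sigma/2)\ge\sigma/2-\sigma^3/24$ and take $\sigma=2J^{-1/3}$. ∎

Suppose that a polynomial $P$ of degree at most $d$ represents $\mu$ on $Z_J$, and that $K=s/(4d^2)\ge1$. Take $1\le j<J$ and any grid point in $[0,j/J]^k$, decided or not. Raising one coordinate to $(j+1)/J$ makes that label the winner, so $P$ takes the sign of its color. Each color has at least $s$ labels, and Lemma 3 gives

$$M\big((j+1)/J\big)\ge K\,M(j/J).$$

Since $M$ is nondecreasing, it follows that $M(u)\le K^{1-J(1-u)}M(1)$ for all $u\in[0,1]$. Choose $z^*\in[0,1]^k$ with $|P(z^*)|=M(1)>0$. Then $g(u)=P(uz^*)/P(z^*)$ satisfies the hypotheses of Lemma 4. We conclude that no such $P$ exists when

$$d<\frac J2\Big(1-\frac43J^{-2/3}\Big)\ln\frac{s}{4d^2}.\tag{6}$$

For one label against the rest, a single step suffices. Suppose again that $P$ represents $\mu$, where label $1$ alone has color $+1$. Fix $z_1=1-1/J$, and regard $P$ as a polynomial in the other $k-1$ variables. It is positive at the grid points of $[0,1-2/J]^{k-1}$, and raising any one coordinate to $1$ makes it negative. Lemma 3 gives $M(1)\ge(k-1)M(1-2/J)/(4d^2)$. On the other hand, Chebyshev's bound along the ray through a maximizer gives

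$$M(1)\le\exp\Big(d\operatorname{arccosh}\frac{J+2}{J-2}\Big)M(1-2/J).$$

Since $M(1-2/J)>0$, no such $P$ exists when

$$s=1\quad\text{and}\quad d\operatorname{arccosh}\frac{J+2}{J-2}<\ln\frac{k-1}{4d^2}.\tag{7}$$

Lemma 2 turns these two conclusions into a statement about weak learning.

**Theorem 2** *Let $J\ge3$ and $d\ge1$ be integers. The training set $S(Z_J)$ has margin $1/J$ and uses $2k^2d^2J$ tests. For every coloring satisfying (6) or (7), there is a distribution on this set under which every function of at most $d$ tests has edge zero.*

An explicit case of (6) will be convenient:

$$J\ge8,\qquad s\ge J^3,\qquad d=\lfloor (J\ln s)/20\rfloor .\tag{8}$$

To check it, note that $(\ln s)^2\le20s^{1/6}$, so $4d^2\le s^{2/3}(\ln s)^2/100\le s^{5/6}$. The right side of (6) is then at least $(J/3)(\ln s)/6$, which exceeds $d$.

We can now state our main result.

**Theorem 3**

*(a) If $\theta\le1/8$ and $s\ge\theta^{-3}$, then*

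$$\frac{\ln s}{23\,\theta}\le r(s,k,\theta)\le\Big\lceil\frac{\ln k}{\theta}\Big\rceil .$$

*(b) Suppose that $\theta\to0$, that $\ln k/\ln(1/\theta)\to\infty$, and that $\ln s/\ln k\to1$, as it does for an even split. Then*

$$r(s,k,\theta)=(1+o(1))\frac{\ln k}{2\theta},\qquad\text{whereas}\qquad r(1,k,\theta)=(1+o(1))\frac{\ln k}{\sqrt{8\theta}} .$$

**Proof.** Take $J=\lfloor1/\theta\rfloor$, so that margin $1/J$ implies margin $\theta$. In (a), we have $J\ge8/(9\theta)$. The lower bound follows from Theorem 2 and (8), and the upper bound is (3).

The upper bounds in (b) are Theorem 1 and (5). For the lower bounds, Theorem 2 shows that (6) fails at $d=r(s,k,\theta)$, and that the inequality in (7) fails at $d=r(1,k,\theta)$. In both cases (3) gives $\ln(4d^2)=O(\ln\ln k+\ln(1/\theta))=o(\ln k)$. Finally, the inverse hyperbolic cosines in (5) and (7) are both $(1+o(1))\sqrt{8\theta}$. ∎

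Short output codes cannot avoid large values of $s$. If $T$ colorings give the labels distinct code words, then at most one label is on the larger side of all of them. Some coloring therefore has $s\ge(k-1)/T$.

The argument also has a consequence outside learning. Newman [15] showed that $|u|$, and hence the maximum of two numbers, can be approximated within $\delta$ by a rational function of degree $O(\log^2(1/\delta))$. For the maximum of many numbers, this polylogarithmic dependence on $1/\delta$ is lost.

**Corollary 1** *Let $\delta\le1/16$ and $s\ge\delta^{-3}$. The least degree of a rational function whose denominator does not vanish on $[0,1]^s$, and which approximates $\max_j z_j$ there with error less than $\delta$, is $\Theta((\log s)/\delta)$.*

**Proof.** Let $A/B$ be such a function, with $B>0$, and put $J=\lfloor1/(2\delta)\rfloor$. Then $A(z)B(z')-A(z')B(z)$ represents an even split of $2s$ labels on all $(1/J)$-decided points. By (8), its degree exceeds $(J\ln s)/20$.

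For the upper bound, use $\sum_j\pi_jz_j$, where the probabilities $\pi_j$ are proportional to $(1+z_j)^d$. We have $\ln(1/\pi_j)\ge d(\max_i z_i-z_j)/2$, and the entropy of $\pi$ is at most $\ln s$. So the error is at most $(2\ln s)/d$. ∎

## 3 OTHER WEAK LEARNERS

One might hope that longer rules, or decision trees, would restore a large edge. To rule this out, we keep the scores away from $0$ and $1$, so that a long conjunction is rarely satisfied.

Let $\theta\le1/16$ and $s\ge\theta^{-3}$. Take $J=\lfloor1/(2\theta)\rfloor$, with $d$ as in (8) and $n=2kd^2J$. Use blocks of $4n$ tests, and let $Z$ be the image of $Z_J$ under the map $z_\ell\mapsto1/4+z_\ell/2$. Its points are $\theta$-decided and lie on the grid for the new block length. An affine change of variables preserves degree, so Lemma 2 supplies a distribution $D$ under which all conjunctions of at most $d$ literals are uncorrelated with the color.

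Each block contains at most $3n$ ones and at most $3n$ zeros. Given the scores and the outcomes of at most $d$ other tests, a literal therefore holds with probability at most $3n/(4n-d)\le4/5$. So a conjunction involving more than $d$ tests holds with probability at most $(4/5)^{d+1}$. Since $d+1>(\ln s)/(45\theta)$, every conjunction $c$, short or long, satisfies

$$\big|\mathbf E_D[\mu(y)c(x)]\big|\le\varepsilon,\qquad\text{where }\ \varepsilon=s^{-1/(202\,\theta)} .\tag{9}$$

A nonconstant rule has the form $\pm(2c-1)$, and a decision tree is a signed sum of one conjunction per leaf. We have proved the following.

**Theorem 4** *Let $\theta\le1/16$, and let $\mu$ have $s\ge\theta^{-3}$ labels of its rarer color. There are a training set with margin $\theta$, on a number of tests polynomial in $k$, and a distribution under which every rule has edge at most $\varepsilon=s^{-1/(202\theta)}$. Under the same distribution, every decision tree with $L$ leaves has edge at most $L\varepsilon/2$.*

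For an even split in this range, Theorems 1 and 4 show that the best edge guaranteed by rules is $k^{-\Theta(1/\theta)}$.

We next allow hypotheses of any form, provided that the hypothesis space is fixed before the problem is chosen. The idea, due to Krause and Pudlák [10] and developed in Sherstov's pattern matrix method [19], is to hide the relevant tests among irrelevant ones.

Start from a distribution on $N_0$ tests under which all functions of at most $d$ tests have edge zero. From $N\ge N_0$ new tests, form $N_0$ disjoint groups of size $q=\lfloor N/N_0\rfloor$. Choose a position $\phi(j)$ uniformly from the $j$th group, independently for each $j$, and choose a uniform mask $\omega\in\{0,1\}^{N_0}$. An example $(x,y)$ becomes $(x',y)$, where $x'_{\phi(j)}=x_j\oplus\omega_j$ and the remaining bits are independent and uniform. Literals become literals, so the margin is preserved.

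Expand any $h:\{0,1\}^N\to[-1,1]$ in the parity functions $\chi_B$, with coefficients $\hat h(B)$. Put $c_A=\mathbf E[\mu(y)\chi_A(x)]$. Then $|c_A|\le1$, and $c_A=0$ when $|A|\le d$. For fixed $\phi$ and $\omega$,

$$\mathbf E[\mu(y)h(x')]=\sum_{|A|>d}\hat h(\phi(A))\,\chi_A(\omega)\,c_A .$$

The mean square of this quantity over $\omega$ is at most $\sum_{|A|>d}\hat h(\phi(A))^2$. A fixed set $B$ lies in the range of $\phi$ with probability at most $q^{-|B|}$, and $\sum_B\hat h(B)^2\le1$. The mean square over both $\phi$ and $\omega$ is therefore at most $q^{-(d+1)}$. Summing over a hypothesis space, and fixing $\phi$ and $\omega$ so that the sum is at most its mean, gives the next theorem.

**Theorem 5** *Let $J$, $d$ and $\mu$ be as in Theorem 2, and let $N\ge N_0=2k^2d^2J$. Suppose that a family $\mathcal H$ of functions $\{0,1\}^N\to[-1,1]$ contains a hypothesis with edge at least $\gamma>0$ on $\mu$, for every training set with margin $1/J$ and every distribution. Then*

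$$|\mathcal H|\ge4\gamma^2\lfloor N/N_0\rfloor^{d+1}.$$

For fixed $k$ and $\theta$, the rules of Theorem 1 number $O(N^r)$, and their edge does not depend on $N$. So, for even splits in the regime of Theorem 3(b), no fixed hypothesis space with an edge independent of $N$ improves this exponent by more than a factor $1+o(1)$.

## 4 THE CHOICE OF COLORING

The bound (1) suggests choosing colorings with large $U_t$, and the methods proposed in [18] aim for $U_t\ge1/2$. We can now say what this criterion guarantees on data with margin $\theta$. In this section, $k$ is even, $\theta\le1/16$ and $k/2\ge\theta^{-3}$. The weak learner returns a rule of largest edge among those it is allowed to use.

Take one of the hard distributions constructed through Lemma 2 for an even split $\mu$. Its weights are rational, so by repeating examples we can make it the uniform distribution on a training set. All labels are then equally frequent. If AdaBoost.OC starts with $\mu_1=\mu$, then $U_1=k/(2(k-1))$, and $D_1$ is exactly the hard distribution.

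Suppose first that colorings come from a deterministic exact MAX-CUT solver, whose input is the matrix $w_t(\ell,\ell')=\sum_{i:y_i=\ell'}\tilde D_t(i,\ell)$. When the labels are equally frequent, the off-diagonal entries of $w_1$ all equal $1/(k(k-1))$. The solver therefore returns an even split that depends only on $k$. Build the training set from Theorem 2 for this split. If the rules have length at most $d$, then $\gamma_1=\alpha_1=0$, the weights do not change, and the same round repeats forever.

Suppose instead that rules of any length are allowed. Build the training set from Theorem 4, with $s=k/2$, and use $\mu$ on every round. We claim that $U_{T+1}\ge1/2$ whenever $1\le T\le1/(6k\varepsilon^2)$. Note that the existence of such a $T$ implies $\varepsilon<1/6$.

Let $\bar\alpha\ge0$ be the average of $\alpha_1,\ldots,\alpha_T$. Without renormalization, the uncut pairs keep total weight $1-U_1$. The cut pairs have total weight $U_1\Phi$, where Jensen's inequality and Theorem 4 give

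$$\Phi=\mathbf E_{D_1}\exp\Big(-\mu(y)\sum_{t\le T}\alpha_th_t(x)\Big)\ge e^{-2\varepsilon T\bar\alpha}.$$

The total weight is thus at least $e^{-2\varepsilon T\bar\alpha}$. By convexity of the exponential, round $t$ multiplies the total weight by at most $\cosh\alpha_t-2\gamma_tU_t\sinh\alpha_t=1/\cosh\alpha_t$. Hence

$$\ln\cosh\bar\alpha\le\frac1T\sum_{t\le T}\ln\cosh\alpha_t\le2\varepsilon\bar\alpha .$$

Since $\ln\cosh u\ge u\min(u,1)/3$ for $u\ge0$, this forces $\bar\alpha\le6\varepsilon$. Therefore

$$\Phi\ge1-12\varepsilon^2T\ge1-\frac2k=\frac{1-U_1}{U_1},$$

which proves the claim. Throughout these rounds, all labels of the same color receive the same vote, so every example counts as an error.

Together with Theorem 1 and (1), these arguments prove the following.

**Theorem 6** *Let $k$ be even, $\theta\le1/16$ and $k/2\ge\theta^{-3}$. Suppose that the weak learner returns an allowed rule of largest edge.*

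*(a) If rules of the length $r$ in (4) are allowed and $U_t\ge1/2$ on every round, then on any training set with margin $\theta$ the training error of AdaBoost.OC is at most $(k-1)\exp(-60^{-2r}T/8)$.*

*(b) Even if all rules are allowed, there are a training set with margin $\theta$ and a sequence of colorings for which $U_t\ge1/2$ and the training error is $1$ throughout the first $\lfloor(k/2)^{1/(101\theta)}/(6k)\rfloor$ rounds.*

*(c) Suppose that rules are limited to a length $d\geq1$ satisfying (6) with $s=k/2$ and $J=\lfloor1/\theta\rfloor$. For every deterministic exact MAX-CUT solver applied to $w_t$, there is a training set with margin $\theta$ on which $\alpha_t=0$ for all $t$.*

Once $\theta$ is below an absolute constant, parts (a) and (b) show that the condition $U_t\ge1/2$ yields a worst case of $k^{\Theta(1/\theta)}$ rounds to reach training error $1/2$. In the regime of Theorem 3(b), parts (a) and (c) show that deterministic MAX-CUT needs rules of length $(1+o(1))(\ln k)/(2\theta)$ to succeed on all data with margin $\theta$.

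These lower bounds do not apply to fresh random colorings, as a short calculation shows. If $h$ has edge $\gamma$ on round $t$, then $2\gamma U_t=\sum_\ell\mu_t(\ell)v_\ell(h)$, where

$$v_\ell(h)=\tfrac12\,\mathbf E_{(i,\ell')\sim\tilde D_t}\Big[h(x_i)\big([\![y_i=\ell]\!]-[\![\ell'=\ell]\!]\big)\Big].$$

The margin condition gives $\sum_\ell v_\ell(2f_\ell-1)\ge\theta$. So $v_\ell(h)\ge\theta/k$ for some label $\ell$ and some rule $h$ of length one. Whatever the other colors are, one of the two values of $\mu_t(\ell)$ makes the sum defining $2\gamma U_t$ at least $\theta/k$ in absolute value. With independent uniform colors, we thus have $\gamma_tU_t\ge\theta/(2k)$ with probability at least $1/2$ on each round. (A round with $U_t=0$ is skipped.) By (1), the expected training error falls below $\delta$ in $O(k^2\theta^{-2}\log(k/\delta))$ rounds.

## 5 CONCLUSION

An edge on a coloring that cuts half the weight gives an edge in pseudoloss at the cost of a constant factor. With many classes, the reverse step is expensive. For small $\theta$ and an even split with at least $\theta^{-3}$ labels of each color, it requires rules of length $\Theta((\log k)/\theta)$ and leaves them an edge of $k^{-\Theta(1/\theta)}$ in the worst case. Random colorings therefore do more than save the work of solving MAX-CUT: they guarantee progress on data where a large cut does not.

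Our lower bounds concern worst-case weightings of large training sets, and they leave two questions open. The first is the correct rule length for smaller $k$, since the growth argument loses its force around $k=\theta^{-2}$. The second concerns soft hypotheses that must share a single test among all the labels, as FindAttrTest does in [18]. Theorem 1 still applies under that stronger assumption, but we do not know whether it remains tight.
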